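\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[comma,authoryear,square]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Sample Complexity Bounds for Winner Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A poll can reveal the winner of an election that is not too close. Bhattacharyya and Dey bounded, from above and from below, the number of votes that must be read to find the winner with probability $1-\delta$ when the margin of victory is an $\eps$ fraction of the electorate. Their bounds cover scoring rules, approval, maximin, Copeland, Bucklin, plurality with runoff, single transferable vote (STV), and arbitrary homogeneous rules.

We give a short proof of these bounds. The lower bounds come from one construction and H\"older's inequality. For the upper bounds, one random replacement of votes takes the place of a separate analysis of the margin under each rule, and STV is handled by cutting the electorate into samples. Several bounds improve along the way. With $m$ candidates, Copeland has sample complexity $\Theta(\eps^{-2}\log(m/\delta))$, and $O(\eps^{-2}(m\log m+\log(1/\delta)))$ samples suffice for STV.
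\end{abstract}

\section{Introduction}

A pollster sees a few votes and has to name the candidate whom the whole electorate would choose. This is hopeless if a handful of voters can overturn the result. It is therefore natural to assume a large \emph{margin of victory}, the least number of votes whose alteration changes the winner. \citet{BD15} studied how large the poll must then be, and in particular how its size depends on the voting rule and on the number of candidates.

Their proof goes rule by rule. It uses seven structural lemmas about margins, an auxiliary convexity lemma, and three substantial outside results: the sampling lower bounds of \citet{CEG95} and \citet{B03}, and an approximation of the Copeland margin due to \citet{X12}. We show that none of these is needed.

\subsection{Our Contributions}

Throughout, there are $n$ voters and $m\ge2$ candidates, and $0<\eps\le1$.

\begin{definition}[$(\eps,\delta)$-winner determination]
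The input is an election promised to have margin of victory at least $\eps n$. A randomized algorithm may read votes of its choice, adaptively, and must name the winner with probability at least $1-\delta$. The \emph{sample complexity} is the least worst-case number of votes read by such an algorithm.
\end{definition}

The main result of \citet{BD15} is the collection of bounds in their Table~1. We prove it in the following sharper form.

\begin{theorem}\label{thm:main}
The upper bounds in Table~\ref{tab} hold for all $n,m,\eps$ and $\delta\le1/2$. The lower bounds hold for $\delta\le1/3$, for $\eps$ below a constant, and for all sufficiently large $n$.
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Voting rule}&\textbf{Upper (2015)}&\textbf{Upper (here)}&\textbf{Lower (here)}\\\hline\hline
$k$-approval&$\log\frac k\delta$&$\log\frac k\delta$&$\log\frac k\delta$ $^\ddagger$\\\hline
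Scoring rules&$\log\frac m\delta$&$\log\frac m\delta$&$\log\frac1\delta$ $^\ast$\\\hline
Borda, approval, Bucklin&$\log\frac m\delta$&$\log\frac m\delta$&$\log\frac m\delta$\\\hline
Maximin&$\log\frac m\delta$&$\log\frac m\delta$&$\log\frac m\delta$ $^\dagger$\\\hline
Copeland$^\alpha$&$\log^3\frac m\delta$&$\log\frac m\delta$&$\log\frac m\delta$ $^\dagger$\\\hline
Plurality with runoff&$\log\frac1\delta$&$\log\frac1\delta$&$\log\frac1\delta$\\\hline
STV&$m^2(m+\log\frac1\delta)$&$m\log m+\log\frac1\delta$&$\log\frac1\delta$\\\hline
Homogeneous rules&$m!^2\log\frac{m!}\delta$&$m!+\log\frac1\delta$&$\log\frac1\delta$ $^\ast$\\\hline
\end{tabular}
\smallskip
\caption{Sample complexity in units of $\eps^{-2}$, up to constant factors. $\ddagger$: for $k\le\kappa m$, with any constant $\kappa<1$. $\dagger$: also for every Condorcet consistent rule. $\ast$: already for $m=2$, if the rule is then plurality.}\label{tab}
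\end{table}

The original lower bounds are $\Omega(\eps^{-2}\log(1/\delta))$ and $\Omega(\eps^{-2}(1-\delta)\log m)$, the latter with $k+1$ in place of $m$ for $k$-approval. The table implies them for $\delta\le1/3$, and Theorem~\ref{thm:lower} also gives the second for $\delta$ close to $1$. Some side conditions are left unstated in the original; Remark~\ref{rem} explains why they are needed.

The proof has three parts.
\begin{itemize}
\item For the lower bounds, we tilt a uniformly random ranking in proportion to one candidate's score. Comparing just two tilts gives the dependence on $m$ and on $\delta$ together.
\item For the upper bounds, we let a random $\eps/3$ fraction of the voters switch to the predicted winner. This outweighs the sampling error, yet cannot change the true winner.
\item For STV, we split the electorate into identically distributed samples. If they were typically close to a wrong elimination order, the whole election would be close to it too.
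\end{itemize}
Beyond elementary probability we use only McDiarmid's inequality, and only for STV.

\subsection{Related Work}

The results of \citet{BD15} reappear in a thesis \citep{D17} and a journal article \citep{BD21}. Our comparisons refer to the arXiv text; we have not checked the proofs in those two versions. Later work treats margin estimation \citep{DN15}, district elections \citep{DKS23,DKS26}, sampling under STV \citep{IKS24}, and private publication of the winner \citep{HMSV26}. The first and the last of these also relate scores to margins one rule at a time. We do not know an earlier source for the improved entries of Table~\ref{tab}.

Several ideas below come from \citet{BD15}: estimating scores and contradicting the margin, the vote that puts a rival first and the winner last, and perturbing a symmetric distribution. Lemma~\ref{lem:chernoff} is a version of their estimate for $k$-approval with a different proof; see \citet{CK23} for finer bounds of this type. Two of their hard instances had to be changed. The one for $k$-approval has a score gap of only $\eps n/k$, and the one for Bucklin has a divergence that tends to $\log4$ as $\eps\to0$.

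The other tools also have precedents. Changing measure by H\"older's inequality is standard \citep[e.g.,][]{M17}, as is singling out an unlikely wrong answer \citep[e.g.,][]{MT04}. Lemma~\ref{lem:replace} is a form of randomized rounding \citep{RT87}. The STV proof combines enumeration of elimination orders \citep{MRSW11}, consistency under merging electorates \citep{Y75}, and concentration of the distance to a set of profiles, used in voting by \citet{MPR13}. It can be seen as a finite-population analogue of the large deviation bound for convex sets of \citet{C84}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and supplies the concentration bounds. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of Theorem~\ref{thm:main}. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Voting and Voting Rules}

The candidates are $1,\dots,m$. A \emph{vote} is a ranking of them (under approval, a subset of them), and an \emph{election} is a list of votes. We consider the following rules.
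\begin{itemize}
\item \textbf{Scoring rules.} Position $j$ in a vote earns $\alpha_j$ points, where after normalization $1=\alpha_1\ge\dots\ge\alpha_m=0$. The largest total wins. For \emph{Borda} the $\alpha_j$ are evenly spaced. For \emph{$k$-approval} the first $k$ are $1$ and the rest are $0$; \emph{plurality} is the case $k=1$.
\item \textbf{Approval.} A vote gives one point to each of its members. The largest total wins.
\item \textbf{Maximin.} The candidate whose worst head-to-head vote share is largest wins.
\item \textbf{Copeland$^\alpha$.} A head-to-head victory earns one point and a draw earns $\alpha\in[0,1]$. The largest total wins.
\item \textbf{Bucklin.} For each candidate take the least $j$ such that a strict majority ranks it in the top $j$. The smallest value wins.
\item \textbf{Plurality with runoff.} The two candidates with most first places meet head to head.
\item \textbf{STV.} A candidate with fewest first places is deleted from all votes, and this is repeated until one candidate is left.
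\end{itemize}
A rule is \emph{homogeneous} if it depends only on the proportions of the different rankings. It is \emph{Condorcet consistent} if a candidate who beats all rivals head to head always wins.

Ties are resolved by a fixed priority order on the candidates. One may instead count a tied outcome as a change of winner. That only strengthens the promise, and our hard instances satisfy the stronger promise as well.

A \emph{statistic} is a function $f$ from votes to $[0,1]$. We write $f(V)$ for its average over an election $V$, and $f(\mu)$ for its mean under a distribution $\mu$. A finite family $\mathcal F$ of statistics has \emph{weight at most $K$} if $\sum_{f\in\mathcal F}f(v)\le K$ for every vote $v$.

\subsection{Concentration Bounds}

In the following form of the Chernoff bound, the union bound costs the weight of a family rather than its size. Put
\[L(K,\eta,\delta)=\big\lceil4\eta^{-2}\ln(1+2K/\delta)\big\rceil.\]

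\begin{lemma}\label{lem:chernoff}
Let $\mathcal F$ have weight at most $K$, and let $0<\eta\le1$. Let $S$ consist of $\ell\ge L(K,\eta,\delta)$ independent votes, not necessarily identically distributed. With probability at least $1-\delta$, we have $|f(S)-\E f(S)|<\eta$ for all $f\in\mathcal F$.
\end{lemma}

\begin{proof}
Fix $f$, and put $p=\E f(S)$, $Z=\ell(f(S)-p)$ and $u=\ell\eta^2/4$. A variable in $[0,1]$ has variance at most its mean, and $e^z\le1+z+z^2$ for $|z|\le1$. By independence and then convexity, $\E e^{\pm\eta Z/2}\le e^{pu}\le1+p(e^u-1)$. Markov's inequality for $\cosh(\eta Z/2)-1\ge0$ gives
\[\Pr[|Z|\ge\eta\ell]\le\frac{p(e^u-1)}{\cosh2u-1}=\frac{2p(e^u-1)}{(e^u-e^{-u})^2}\le\frac{2p}{e^u-1}\le\frac{p\delta}K.\]
The values of $p$ sum to at most $K$ over $\mathcal F$.\qed
\end{proof}

For STV we use the bounded differences inequality.

\begin{theorem}[\citealp{M89}]\label{thm:mcd}
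Let $d$ be a function of $q$ independent variables that changes by at most $1$ when any one variable changes. Then $\Pr[d\le\E d-s]\le e^{-2s^2/q}$ for all $s\ge0$.
\end{theorem}

\section{Results on Lower Bounds}\label{sec:lower}

We first bound the number of draws needed to tell nearby distributions apart.

\begin{lemma}\label{lem:holder}
Let $\mu_1,\dots,\mu_M$ have a common finite support, on which $|\mu_j/\mu_1-1|\le\sigma$ for all $j$. Suppose that, for each $i$, a randomized procedure given $q$ independent draws from $\mu_i$ outputs $i$ with probability at least $\gamma=1-\delta$, where $1/M<\gamma<1$. Then, with $\rho=\delta/(M-1)$,
\begin{equation}\label{eq:holder}
q\sigma^2\ge\frac{\ln^2(\gamma/\rho)}{2\ln(1/\rho)}.
\end{equation}
\end{lemma}

\begin{proof}
Take expectations under $\mu_1$. Some $j\ne1$ is output with probability at most $\rho$, and $\rho<\gamma$. Put $R=\mu_j/\mu_1$. Since $R-1$ has mean zero and lies in $[-\sigma,\sigma]$, for $r>1$ we have $\E R^r\le\E e^{r(R-1)}\le\cosh r\sigma\le e^{r^2\sigma^2/2}$. If $v_1,\dots,v_q$ are the draws, H\"older's inequality gives
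\[\gamma\le\E\big[\mathbf1_{\text{output }j}\,R(v_1)\cdots R(v_q)\big]\le\rho^{1-1/r}e^{qr\sigma^2/2}.\]
Take logarithms and set $r=2\ln(1/\rho)/\ln(\gamma/\rho)\ge2$.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Fix a constant $\kappa<1$, and let
\begin{enumerate}
\item[(a)] $M=\min(2k,m)$ for $k$-approval with $k\le\kappa m$;
\item[(b)] $M=m$ for approval, Borda, and any Condorcet consistent rule;
\item[(c)] $M=2\lfloor m/3\rfloor$ for Bucklin with $m\ge3$;
\item[(d)] $M=2$ for any rule under which a strict majority of first places wins. This includes runoff, STV, Bucklin, and plurality.
\end{enumerate}
Let $\eps$ be below a suitable constant, and let $n$ be large enough in terms of $m,\eps,\delta$. The sample complexity is $\Omega(\eps^{-2}\log(M/\delta))$ if $\delta\le1/3$, and $\Omega(\eps^{-2}(1-\delta)\log M)$ if $\delta\le1-2/M$.
\end{theorem}

\begin{proof}
Say that a distribution $\mu_i$ \emph{elects} $i$ if $i$ wins every election $W$ with $|f(W)-f(\mu_i)|\le2\eps$ for all statistics $f$. We construct $\mu_1,\dots,\mu_M$ that elect $1,\dots,M$ and have $\sigma=O(\eps)$ in Lemma~\ref{lem:holder}.

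\textbf{Construction.} Let $\mu$ rank $1,\dots,M$ in uniformly random order, followed by the other candidates in a fixed order. Fix a score vector, and let $f_i$ be the points that a vote gives to $i$. Under $\mu$, the statistics $f_1,\dots,f_M$ have a common mean $p$ and variance $\nu$. In each case below, $\nu$ is bounded below by a positive constant. For $i\le M$ define
\[\mu_i=\big(1+\theta(f_i-p)\big)\mu,\qquad\theta=9\eps/\nu.\]
For $\eps\le\nu/18$ these are distributions, and $|\mu_j/\mu_1-1|\le2\theta=O(\eps)$. The sum $f_1+\dots+f_M$ is constant under $\mu$, so by symmetry distinct terms have covariance at most $0$. As $f_j(\mu_i)=p+\theta\operatorname{Cov}_\mu(f_i,f_j)$, we obtain
\begin{equation}\label{eq:gap}
f_i(\mu_i)=p+9\eps,\qquad f_j(\mu_i)\le p\quad(j\le M,\ j\ne i).
\end{equation}

(a) Use the $k$-approval scores. Then $p=k/M$, $\nu=p(1-p)\ge(1-\kappa)/4$, and candidates beyond $M$ get no points. By \eqref{eq:gap}, $\mu_i$ elects $i$.

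(b) For approval, use the $\lfloor m/2\rfloor$-approval scores and let each voter approve the top $\lfloor m/2\rfloor$; here $\nu\ge2/9$. For Borda, use its own scores; here $p=1/2$ and $\nu\ge1/12$. In both cases $\mu_i$ elects $i$ by \eqref{eq:gap}. The Borda statistic $f_i$ is the fraction of rivals ranked below $i$, and $\mu_i$ treats those rivals symmetrically. So $i$ precedes each of them with probability $1/2+9\eps$, and $\mu_i$ also elects $i$ under every Condorcet consistent rule.

(c) Use the $k$-approval scores with $k=M/2$, so that $p=1/2$ and $\nu=1/4$. Modify every $\mu_i$ by casting instead, with probability $6\eps$, one fixed vote whose top $k$ candidates all lie beyond $M$. This preserves the bound on $\mu_j/\mu_1$. Now $i$ is in the top $k$ with probability at least $1/2+3\eps$. Any other candidate is there with probability at most $\max(1/2-3\eps,6\eps)=1/2-3\eps$. So $\mu_i$ elects $i$.

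(d) Use the plurality scores. Then $\nu=1/4$ and $i$ is first with probability $1/2+9\eps$, so $\mu_i$ elects $i$.

\textbf{Reduction.} Draw all $n$ votes independently from $\mu_i$. There are finitely many possible votes, so with probability $1-o(1)$ as $n\to\infty$, every statistic is within $\eps$ of its mean. Altering at most $\eps n$ votes moves a statistic by at most $\eps$, so in that event $i$ wins with margin at least $\eps n$. We may assume that an algorithm never reads a vote twice, and then it sees independent draws from $\mu_i$. An algorithm reading $q$ votes thus satisfies Lemma~\ref{lem:holder} with error $\delta+o(1)$. By continuity, for large $n$ it satisfies \eqref{eq:holder} for $\delta$ itself, up to a factor of $2$.

If $\gamma\ge\sqrt\rho$, the right side of \eqref{eq:holder} is at least $\frac18\ln(1/\rho)$. This case includes $\delta\le1/3$ and gives the first bound. For the second, $\gamma\ge2/M$ implies $\rho\le1/M$ and $\gamma/\rho\ge2$, so only the case $\gamma<\sqrt\rho$ remains. Since $\sqrt\rho\ln^2(1/\rho)$ is bounded, the right side is then at least
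\[\frac{\ln^22}{2\ln(1/\rho)}=\Omega\big(\sqrt\rho\ln(1/\rho)\big)=\Omega(\gamma\ln M).\]\qed
\end{proof}

\begin{remark}\label{rem}
Side conditions of this kind are unavoidable. Reading all $n$ votes always suffices, and a blind guess among $M$ possible winners succeeds with probability $1/M$. Also, the bound $\Omega(\eps^{-2}\log k)$ is false for $k=m-1$. To see this, let $p_c$ be the fraction of votes ranking $c$ last, let $w$ win, and let $\eps n\ge2$. Then $p_w\le1/m$, and the margin forces $p_x-p_w\ge\eps-1/n\ge\eps/2$ for $x\ne w$. By Chebyshev's inequality, $\ell$ random votes have a different winner with probability at most $\sum_{x\ne w}4(p_x+p_w)/(\ell\eps^2)\le8/(\ell\eps^2)$, whatever $m$ is.
\end{remark}

\section{Results on Upper Bounds}\label{sec:upper}

From now on $\delta\le1/2$, and the input $V$ has winner $w$ and margin at least $\eps n$. Except for STV, a \emph{sample} is drawn uniformly with replacement. If a prescribed sample size $\ell$ exceeds $n$, the algorithm reads the whole election instead. We may therefore assume $n\ge\ell$.

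The bound for general rules follows directly from Lemma~\ref{lem:chernoff}.

\begin{theorem}\label{thm:general}
Every homogeneous rule has sample complexity $O(\eps^{-2}(m!+\log(1/\delta)))$.
\end{theorem}

\begin{proof}
Let $\mathcal F$ consist of the indicators of all sets of rankings. Take a sample $S$ of size $L(2^{m!},\eps/2,\delta)$. Output the winner of any $n$-vote election $W$ with $|f(W)-f(S)|<\eps/2$ for all $f\in\mathcal F$, if there is one. With probability at least $1-\delta$, $V$ itself is such an election. In that case $f(V)-f(W)<\eps$ for the indicator $f$ of the rankings more frequent in $V$ than in $W$. So fewer than $\eps n$ alterations turn $V$ into a reordering of $W$, and $w$ wins $W$.\qed
\end{proof}

The next lemma is the only use of the margin in Sections~\ref{sec:score} and~\ref{sec:runoff}, and it holds for any voting rule. Put $t=\eps/3$ and $\eta=t/12$.

\begin{lemma}\label{lem:replace}
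Let $\mathcal F$ have weight at most $K$, and let $n\ge L(K,\eta,1/2)$. For each $f\in\mathcal F$, let $\hat f$ be a number within $\eta$ of $f(V)$. For every distribution $\beta$ on votes, there is an election $V'$ won by $w$ such that
\[\big|f(V')-(1-t)\hat f-tf(\beta)\big|<t/6\qquad\text{for all }f\in\mathcal F.\]
\end{lemma}

\begin{proof}
Form $V'$ by replacing each vote of $V$, independently with probability $t$, by a fresh draw from $\beta$. By Lemma~\ref{lem:chernoff}, with probability at least $1/2$ every $f(V')$ differs by less than $\eta$ from its mean $(1-t)f(V)+tf(\beta)$. By Markov's inequality, with probability at least $2/3$ fewer than $\eps n$ votes are replaced, and then $w$ still wins. Choose an outcome in which both events occur.\qed
\end{proof}

\subsection{Scoring, Approval, Maximin, Copeland, and Bucklin Voting Rules}\label{sec:score}

Each of these rules attaches at most $m$ statistics $f_{c,j}$ to a candidate $c$. In an election $W$ it selects the candidate maximizing $\Phi(z_c(W))$, where $z_c(W)$ is the vector with entries $f_{c,j}(W)-1/2$:
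\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}\hline
Rule&$f_{c,j}$&$\Phi(z)$\\\hline
Scoring, approval&points given to $c$ (only $j=1$)&$z_1$\\
Maximin&$\mathbf1[c$ precedes its $j$th rival$]$&$\min_jz_j$\\
Copeland$^\alpha$&$\mathbf1[c$ precedes its $j$th rival$]$&$\#\{j:z_j>0\}+\alpha\,\#\{j:z_j=0\}$\\
Bucklin&$\mathbf1[c$ is in the top $j]$, $j<m$&$\#\{j:z_j>0\}$\\\hline
\end{tabular}
\end{center}
In every row $\Phi$ is nondecreasing in each coordinate. Moreover, multiplying two vectors by the same positive number does not change how their values under $\Phi$ compare.

\begin{theorem}\label{thm:score}
These rules have sample complexity $O(\eps^{-2}\log(m/\delta))$. For $k$-approval it is $O(\eps^{-2}\log(k/\delta))$.
\end{theorem}

\begin{proof}
The family $(f_{c,j})$ has weight at most $K=m^2$, and for $k$-approval we can take $K=k$. Output the winner $x$ of a sample $S$ of size $L(K,\eta,\delta)$. With probability at least $1-\delta$, every $f_{c,j}(S)$ is within $\eta$ of $f_{c,j}(V)$. Assume this, and suppose $x\ne w$.

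Let $\beta$ be concentrated on a vote with $x$ first and $w$ last (under approval, on $\{x\}$). Then $f_{x,j}(\beta)=1$ and $f_{w,j}(\beta)=0$ for all $j$. Since $t/6<t/2$, Lemma~\ref{lem:replace} gives an election $V'$ won by $w$ in which, coordinatewise, $z_x(V')\ge(1-t)z_x(S)$ and $z_w(V')\le(1-t)z_w(S)$. As $x$ wins $S$,
\[\Phi(z_x(V'))\ge\Phi((1-t)z_x(S))\ge\Phi((1-t)z_w(S))\ge\Phi(z_w(V')).\]
As $w$ wins $V'$, equality holds throughout. So $x$ and $w$ are tied in both $S$ and $V'$, and the priority order resolves the two ties in opposite ways. This is impossible.\qed
\end{proof}

\subsection{Plurality with Runoff Voting Rule}\label{sec:runoff}

Here the replaced votes have to support both predicted finalists.

\begin{theorem}\label{thm:runoff}
Plurality with runoff has sample complexity $O(\eps^{-2}\log(1/\delta))$.
\end{theorem}

\begin{proof}
Take two independent samples of size $L(2,\eta,\delta/2)$. Let $f_c$ indicate that $c$ is ranked first; these statistics have weight $1$. Use the first sample to form estimates $\hat f_c$, and select the two candidates with the largest estimates. Use the second to estimate their head-to-head shares. Name them $x,y$ so that the indicator $h$ of ``$x$ precedes $y$'' has estimate $\hat h\ge1/2$, and output $x$. Apply Lemma~\ref{lem:chernoff} to the first sample and then, conditionally on it, to the second. With probability at least $1-\delta$, all estimates are within $\eta$ of the truth.

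In that event apply Lemma~\ref{lem:replace} to the family consisting of $h$ and all the $f_c$, which has weight at most $2$. Let $\beta$ put $x$ first with probability $2/3$ and $y$ first otherwise. For $b\in\{x,y\}$ and $c\notin\{x,y\}$,
\[f_b(V')>(1-t)\hat f_b+t/6\ge(1-t)\hat f_c+t/6>f_c(V'),\]
so $x$ and $y$ are the finalists in $V'$. Also $h(V')>(1-t)/2+2t/3-t/6=1/2$. Thus $x$ wins $V'$, which means $x=w$.\qed
\end{proof}

\subsection{STV Voting Rule}

If several elections have the same elimination order, so does their union. Indeed, fix a round. In every part, the candidate due to leave has no more first places than any remaining rival, and strictly fewer than any rival of lower priority. These inequalities add. They also survive the addition of votes that rank the eventual winner first.

\begin{theorem}\label{thm:stv}
STV has sample complexity $O(\eps^{-2}(m\log m+\log(1/\delta)))$.
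\end{theorem}

\begin{proof}
Let $\ell=\lceil2\eps^{-2}\ln(m!/\delta)\rceil$ and $a=\lfloor n/\ell\rfloor$, and write $n=aq+b$ with $0\le b<a$. Then $\ell\le q<2\ell$ and $\eps q\ge2$. Set $b$ voters aside, arrange the others in an array with $a$ rows and $q$ columns, and shuffle each column uniformly and independently. The rows $R_1,\dots,R_a$ are identically distributed, and the entries of any one row are independent. Read $R_1$ and output its winner.

Fix an elimination order $\pi$ that occurs in some election with $q$ votes and leaves a winner $x\ne w$. Let $d(R)$ be the least number of votes that must be altered to give a row $R$ the order $\pi$. Make these alterations in every row, and put $x$ first in the $b$ remaining votes. By the observation above, $x$ now wins the whole election. Hence
\[d(R_1)+\dots+d(R_a)+b\ge\eps n.\]
Taking expectations gives $\E d(R_1)\ge(\eps n-b)/a\ge\eps q-1\ge\eps q/2$. Altering one vote changes $d$ by at most $1$, so Theorem~\ref{thm:mcd} yields
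\[\Pr[R_1\text{ has order }\pi]=\Pr[d(R_1)=0]\le e^{-\eps^2q/2}\le\delta/m!.\]
There are at most $m!$ choices of $\pi$.\qed
\end{proof}

Theorems~\ref{thm:lower}--\ref{thm:stv} together prove Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

The bounds of \citet{BD15} can be proved without describing the margin of victory of any particular rule. The resulting upper and lower bounds match, in $\eps$, $\delta$ and $m$ simultaneously, for Borda, approval, maximin, Copeland, Bucklin, runoff, and $k$-approval with $k\le\kappa m$. The argument leaves two questions open.
\begin{itemize}
\item What is the true dependence on $m$ for STV? Our proof pays for every elimination order, although only the survivor matters.
\item For a general scoring rule, which property of the score vector determines the sample complexity? This question is from \citet{BD15}. By Remark~\ref{rem}, the number of nonzero entries is not enough.
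\end{itemize}

\begin{thebibliography}{}

\bibitem[Bar-Yossef(2003)]{B03}
Bar-Yossef, Z. (2003). Sampling lower bounds via information theory. In \emph{STOC}, pages 335--344.

\bibitem[Bhattacharyya and Dey(2015)]{BD15}
Bhattacharyya, A. and Dey, P. (2015). Sample complexity for winner prediction in elections. arXiv:1502.04354. Conference version in \emph{AAMAS} 2015.

\bibitem[Bhattacharyya and Dey(2021)]{BD21}
Bhattacharyya, A. and Dey, P. (2021). Predicting winner and estimating margin of victory in elections using sampling. \emph{Artificial Intelligence}, 296.

\bibitem[Canetti et~al.(1995)]{CEG95}
Canetti, R., Even, G., and Goldreich, O. (1995). Lower bounds for sampling algorithms for estimating the average. \emph{Information Processing Letters}, 53(1):17--25.

\bibitem[Cohen and Kontorovich(2023)]{CK23}
Cohen, D. and Kontorovich, A. (2023). Local Glivenko--Cantelli. arXiv:2209.04054.

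\bibitem[Csisz\'ar(1984)]{C84}
Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Annals of Probability}, 12(3):768--793.

\bibitem[De et~al.(2026)]{DKS26}
De, K., Kar, D., and Sanyal, S. (2026). Query-efficient winner prediction in district-based elections. arXiv:2610.00577.

\bibitem[Dey(2017)]{D17}
Dey, P. (2017). \emph{Resolving the Complexity of Some Fundamental Problems in Computational Social Choice}. PhD thesis. arXiv:1703.08041.

\bibitem[Dey et~al.(2023)]{DKS23}
Dey, P., Kar, D., and Sanyal, S. (2023). Sampling-based winner prediction in district-based elections. In \emph{AAMAS}. arXiv:2203.00083.

\bibitem[Dey and Narahari(2015)]{DN15}
Dey, P. and Narahari, Y. (2015). Estimating the margin of victory of an election using sampling. In \emph{IJCAI}. arXiv:1505.00566.

\bibitem[Hillebrand et~al.(2026)]{HMSV26}
Hillebrand, Q., Manurangsi, P., Suppakitpaisarn, V., and Vajanopath, P. (2026). Decisive margins in differentially private voting. arXiv:2608.18772.

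\bibitem[Iceland et~al.(2024)]{IKS24}
Iceland, M., Kahng, A., and Saber, J. (2024). Sampling winners in ranked choice voting. In \emph{IJCAI}, pages 2834--2841.

\bibitem[Magrino et~al.(2011)]{MRSW11}
Magrino, T.~R., Rivest, R.~L., Shen, E., and Wagner, D. (2011). Computing the margin of victory in IRV elections. In \emph{EVT/WOTE}.

\bibitem[Mannor and Tsitsiklis(2004)]{MT04}
Mannor, S. and Tsitsiklis, J.~N. (2004). The sample complexity of exploration in the multi-armed bandit problem. \emph{Journal of Machine Learning Research}, 5:623--648.

\bibitem[McDiarmid(1989)]{M89}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Mironov(2017)]{M17}
Mironov, I. (2017). R\'enyi differential privacy. In \emph{IEEE CSF}, pages 263--275.

\bibitem[Mossel et~al.(2013)]{MPR13}
Mossel, E., Procaccia, A.~D., and R\'acz, M.~Z. (2013). A smooth transition from powerlessness to absolute power. \emph{Journal of Artificial Intelligence Research}, 48. arXiv:1205.2074.

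\bibitem[Raghavan and Thompson(1987)]{RT87}
Raghavan, P. and Thompson, C.~D. (1987). Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7(4):365--374.

\bibitem[Xia(2012)]{X12}
Xia, L. (2012). Computing the margin of victory for various voting rules. In \emph{ACM EC}, pages 982--999.

\bibitem[Young(1975)]{Y75}
Young, H.~P. (1975). Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics}, 28(4):824--838.

\end{thebibliography}

\end{document}
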